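\documentclass[a4paper]{article}
\usepackage{amssymb,amsmath,times,a4wide,algorithm,algorithmic}

\newcommand{\Exp}{\mathbb{E}}
\newcommand{\R}{{\mathbb R}}
\newcommand{\cR}{{\cal R}}
\newcommand{\cG}{{\cal G}}
\newcommand{\cD}{{\cal D}}
\newcommand{\bX}{{\bf X}}
\newcommand{\bZ}{{\bf Z}}
\newcommand{\bE}{{\bf E}}
\newcommand{\ba}{{\bf a}}
\newcommand{\bb}{{\bf b}}
\newcommand{\bc}{{\bf c}}
\newcommand{\bg}{{\bf g}}
\newcommand{\bh}{{\bf h}}
\newcommand{\bm}{{\bf m}}
\newcommand{\bu}{{\bf u}}
\newcommand{\bv}{{\bf v}}
\newcommand{\bx}{{\bf x}}
\newcommand{\se}{\Sigma_{\bE\bE}}
\newcommand{\tr}{{\rm tr}}
\newcommand{\MP}{{\rm MP}}

\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Definition}{Definition}
\newtheorem{Corollary}{Corollary}

\title{Minimax rates for the strength of generically oriented confounding\\ under Marchenko--Pastur noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

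\begin{document}
\maketitle

\begin{abstract}
We consider a linear Gaussian model in which $d$ predictors influence a target and $k$ hidden variables influence both. For $k=1$, Janzing and Sch\"olkopf proposed to infer the strength of confounding from a spectral measure, assuming that the coefficient vectors point in independent random directions. We ask how accurate any method can be under this assumption when the covariance matrix of all observed variables is known exactly. Let the confounders have bounded loadings and let the noise covariance of the predictors have a Marchenko--Pastur spectrum with ratio less than one. We show that the minimax error for a scalar confounder is then of order $d^{-1/6}$, although the moments of the spectral measure converge at rate $d^{-1/2}$. Uniformly for $k\le\sqrt d$, it is of order $K^{-1}d^{-1/(4K+2)}$ with $K=\min\{k,\lceil\log d\rceil\}$. With logarithmically many confounders, accuracy $\epsilon$ thus requires a dimension exponential in $1/\epsilon$. For fixed $k$ this example is extremal: the rate $d^{-1/(4k+2)}$ is attainable for every well-conditioned limiting spectrum, approached at rate $d^{-1/2}$, for which the limiting spectral measure determines the strength of confounding.
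\end{abstract}

\section{Introduction and model}

Regression coefficients need not describe the effect of interventions, because hidden common causes contribute to them too. It would therefore be useful to know which fraction of a regression vector is due to confounding. We study this question for the structural equations
\begin{eqnarray}
\bX &=& B\bZ+\bE\,, \label{eq:x}\\
Y &=& \langle \ba,\bX\rangle+\langle \bc,\bZ\rangle+F\,. \label{eq:y}
\end{eqnarray}
The predictors $\bX\in\R^d$ and the target $Y\in\R$ are observed. The variables $\bZ,\bE,F$ are hidden, independent and centered Gaussian, and $\bZ\in\R^k$ has identity covariance. The columns $\bb_1,\dots,\bb_k$ of $B$ are called loadings. We abbreviate
\[
S:=\Sigma_{\bX\bX}=\se+BB^T,\qquad \bv:=\Sigma_{\bX Y}=S\ba+B\bc\,.
\]
The regression vector is $\hat\ba=S^{-1}\bv=\ba+\bu$ with $\bu:=S^{-1}B\bc$. Janzing and Sch\"olkopf \cite{JS17} introduced the {\it structural strength of confounding}
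\[
\beta:=\frac{\|\bu\|^2}{\|\ba\|^2+\|\bu\|^2}\,.
\]
For $k=1$ and uniformly random directions of $\ba$ and $\bb_1$, they showed that the spectral measure induced by $\hat\ba$ on $S$ approaches a two-parameter family as $d\to\infty$, and they estimate $\beta$ by fitting this family. The dimension takes the place of a sample size in this approach: the distribution of $(\bX,Y)$ contains only one draw of the coefficient vectors, however many observations are collected.

The limit theorem in \cite{JS17} comes without a rate and covers one confounder. We determine how far it can be improved in both respects. Our example is noise $\bE$ that is a random mixture of $N\approx d/y$ independent sources, for a fixed $y\in(0,1)$, so that $\se$ has a Marchenko--Pastur spectrum. For bounded loadings we find the following worst-case errors.

\vspace{0.2cm}\noindent
{\bf One confounder:} The best achievable error is of order $d^{-1/6}$. Halving it takes $64$ times as many predictors.

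\vspace{0.2cm}\noindent
{\bf Several confounders:} For fixed $k$ the error is of order $d^{-1/(4k+2)}$. For $\log d\le k\le\sqrt d$ it is of order $1/\log d$. One formula, sharp up to constants, covers all $k\le\sqrt d$.

\vspace{0.2cm}\noindent
{\bf Other noise spectra:} Fix $k$, and let the eigenvalue distribution of $\se$ converge at rate $d^{-1/2}$ within a compact subset of $(0,\infty)$. If the limiting spectral measure determines $\beta$, then the error is $O(d^{-1/(4k+2)})$. Hence no such spectrum is harder than ours.

\vspace{0.2cm}
The lower bounds apply to every function of the exact covariance matrix of $(\bX,Y)$. They therefore hold for every sample size and are not restricted to spectral methods. The upper bounds use the exact covariances and the limiting noise spectrum.

Earlier work has concentrated on constructing methods. Liu and Chan \cite{LC} detect a scalar confounder from the first moment of the spectral measure. Ref.~\cite{JS18} treats a different multivariate model, in which at least $d$ sources generate $\bX$ and all of them act on $Y$ with isotropic coefficients. Rendsburg et al.\ \cite{RVGL} give a consistent estimator for that model when the sample size is proportional to $d$. Spectral deconfounding \cite{CBM} exploits loadings that grow with $d$ and a sparse causal vector. We are not aware of an earlier minimax lower bound for the model of \cite{JS17}.

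Exponents like ours are familiar from finite mixtures, where Heinrich and Kahn \cite{HK} and Wu and Yang \cite{WY} obtain $n^{-1/(4k-2)}$ for $k$ components and $n$ observations. From that literature we take the ideas of matching moments for the lower bound and of fitting moments for the upper bound. Two further steps are needed here. One is to show that the causal vector acts like a {\it derivative} of a point mass in the distribution of the squared lengths of the loadings. The other is to pass from matching moments to closeness in total variation for a single random matrix, where no product structure is available.

Section~\ref{sec:results} defines the estimation problem and states the results. Section~\ref{sec:example} constructs two models that are hard to tell apart, and Section~\ref{sec:method} describes an optimal estimator. The main proofs follow in Section~\ref{sec:proofs}.

\section{How accurately generic orientation determines confounding}
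\label{sec:results}

\subsection{Generating model and minimax error}

The following is the rotation-invariant model of \cite[Section~2.3]{JS17}, with $k$ confounders and a quantitative condition on the noise spectrum.

\begin{Definition}[admissible parameters]\label{def:model}
Let $\Lambda\ge1$ and let $\mu$ be a probability measure on $[1/\Lambda,\Lambda]$. The parameters $\se$, $s\ge0$, $\eta_1,\dots,\eta_k\in[0,\Lambda]$, $\bc\in\R^k$ and $\sigma_F^2={\rm Var}(F)$ are admissible if $s+\sum_jc_j^2\eta_j>0$, the eigenvalues of $\se$ lie in $[1/\Lambda,\Lambda]$, and their empirical distribution function differs from that of $\mu$ by at most $d^{-1/2}$. Given the parameters, $\ba,\bb_1,\dots,\bb_k$ are independent and uniform on the spheres $\|\ba\|^2=s$ and $\|\bb_j\|^2=\eta_j$.
\end{Definition}

\begin{Definition}[minimax error]\label{def:risk}
We set
\[
\cR_\mu(d,k):=\inf_{\hat\beta}\ \sup\ \Exp|\hat\beta-\beta|\,.
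\]
The supremum runs over admissible parameters. The infimum runs over all, possibly randomized, functions of $(S,\bv,{\rm Var}(Y))$, which may depend on $d,k,\mu,\Lambda$.
\end{Definition}
Since $(\bX,Y)$ is centered Gaussian, every estimator computed from i.i.d.\ observations is such a randomized function.

\subsection{Reading the spectral measure as a sequence of moments}

Let $F_\mu(z):=\int(z-x)^{-1}d\mu(x)$, and let $\sigma_\eta$ be the probability measure with Cauchy transform $F_\mu/(1-\eta F_\mu)$. It is the spectral measure of the constant function ${\bf 1}$ for the operator ${\rm id}+\eta{\bf 1}\langle{\bf 1},\cdot\rangle$ on $L^2(\mu)$, see \cite[Section~5.2]{JS17}. We summarize the confounders by the measure $w$ on $[0,\Lambda]$ that puts weight $c_j^2\eta_j$ at $\eta_j$, and define
\[
\nu_{s,w}:=s\,x^2\mu+\int\sigma_\eta\,dw(\eta)\,.
\]
Lemma~\ref{lem:conc} below shows that $\langle\bv,Q(S)\bv\rangle$ is close to $\int Q\,d\nu_{s,w}$ for polynomials $Q$. Thus $\nu_{s,w}$ is the limiting spectral measure induced by $\bv$, and $x^{-2}\nu_{s,w}$ is the one induced by $\hat\ba$. For $k=1$ the latter is, up to normalization, the limit in \cite[Theorem~2]{JS17}. The corresponding value of $\beta$ is $1-s/\int x^{-2}d\nu_{s,w}$. The limiting measure therefore determines $\beta$ under the following condition.

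\begin{Definition}[identifying spectrum]
The measure $\mu$ is $k$-identifying if $\nu_{s,w}=\nu_{s',w'}$ implies $s=s'$, for all $s,s'\ge0$ and all nonnegative measures $w,w'$ consisting of at most $k$ atoms in $[0,\Lambda]$.
\end{Definition}
An atom at $0$ is allowed here. It represents a vanishing loading compensated by a growing $c_j$.

We have $F_\mu/(1-\eta F_\mu)=\sum_{n\ge0}\eta^nF_\mu^{n+1}$ and $F_\mu(z)=1/z+O(z^{-2})$. Hence the $n$th moment of $\sigma_\eta$ is a monic polynomial of degree $n$ in $\eta$. For every polynomial $p$ there is consequently a unique polynomial $p^\sharp$ of the same degree with $\int p^\sharp d\sigma_\eta=p(\eta)$ for all $\eta$. This gives
\begin{equation}\label{eq:moments}
\int p^\sharp\,d\nu_{s,w}=\int p\,dw+s\,\psi(p)\,,\qquad\hbox{where }\ \psi(p):=\int x^2p^\sharp(x)\,d\mu(x)\,.
\end{equation}
Estimating $\beta$ thus amounts to separating a multiple of the known functional $\psi$ from an unknown measure $w$.

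Let $\MP_y$ be the Marchenko--Pastur law with mean $1$ and ratio $y\in(0,1)$. Its support is $[(1-\sqrt y)^2,(1+\sqrt y)^2]$, and its Cauchy transform solves $yzF_\mu^2-(z+y-1)F_\mu+1=0$.

\begin{Lemma}[the causal part is a derivative]\label{lem:mp}
Let $\mu=\MP_y$. Then
\[
\psi(p)=(1+y)\,p(y)+y\,p'(y)\,.
\]
The polynomials $Q_n:=((\eta-y)^n)^\sharp$ satisfy $Q_{n+1}=(x-1-y)Q_n-yQ_{n-1}$, with $Q_0=1$ and $Q_{-1}:=0$. Moreover, $\MP_y$ is $k$-identifying for every $k$.
\end{Lemma}
{\bf Proof:} Define $Q_n$ by the recursion; these are rescaled Chebyshev polynomials of the second kind. For small $t\ne0$ put $z:=(1+t)(1+yt)/t$. Then $\sum_nQ_n(x)t^n=t^{-1}(z-x)^{-1}$. The quadratic equation and $F_\mu(z)\sim1/z$ give $F_\mu(z)=t/(1+yt)$. Hence
\[
\sum_nt^n\!\int Q_n\,d\sigma_\eta=\frac1t\,\frac{F_\mu(z)}{1-\eta F_\mu(z)}=\frac1{1-(\eta-y)t}\,,\qquad
\sum_nt^n\!\int x^2Q_n\,d\mu=\frac{z^2F_\mu(z)-z-1}{t}=1+y+yt\,.
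\]
Comparing coefficients proves the first two claims. If $\nu_{s,w}=\nu_{s',w'}$, then $(s-s')\psi(p)=\int p\,d(w'-w)$ for all $p$. Choosing $p$ to vanish at $y$ and at all atoms, with $p'(y)\neq0$, yields $s=s'$. $\Box$

\vspace{0.2cm}
A derivative is not a measure, so $s$ is identified in the limit. But a derivative is well approximated by a finite difference, that is, by a difference of two measures $w$ and $w'$. This is the source of the slow rates.

\subsection{Main results}

\begin{Theorem}[minimax error for Marchenko--Pastur noise]\label{thm:main}
Let $y\in(0,1)$ and $\Lambda\ge8(1-\sqrt y)^{-2}$. There are $C$ and $d_0$, depending only on $y$ and $\Lambda$, such that for all $d\ge d_0$ and $1\le k\le\sqrt d$,
\[
\frac1C\,\rho(d,k)\le\cR_{\MP_y}(d,k)\le C\rho(d,k)\,,\qquad\hbox{where }\ \rho(d,k):=\frac{d^{-1/(4K+2)}}{K}\,,\quad K:=\min\{k,\lceil\log d\rceil\}\,.
\]
\end{Theorem}

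In the two extreme regimes, the same rates hold when the noise covariance is drawn from a known distribution.

\begin{Corollary}[Wishart noise]\label{cor:wishart}
Let $y,\Lambda$ be as above. Let $\se=GG^T/N$, where $N=\lceil d/y\rceil$ and $G$ is an independent $d\times N$ standard Gaussian matrix. In Definition~\ref{def:risk}, average over $G$ and take the supremum over the other parameters only. Then the minimax error is of order $d^{-1/(4k+2)}$ for fixed $k$, and of order $1/\log d$ for $2\lceil\log d\rceil\le k\le\sqrt d$.
\end{Corollary}

\begin{Theorem}[no identifying spectrum is harder]\label{thm:general}
Fix $k$, $\Lambda$ and a $k$-identifying probability measure $\mu$ on $[1/\Lambda,\Lambda]$. Then $\cR_\mu(d,k)=O(d^{-1/(4k+2)})$. If $\psi(p)$ is not a finite linear combination of values and derivatives of $p$ at points of $[0,\Lambda]$, then $\cR_\mu(d,k)=O(d^{-1/2})$.
\end{Theorem}

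Together with Lemma~\ref{lem:mp}, the theorems show that $1/(4k+2)$ is the largest exponent valid for all $k$-identifying spectra.

\section{Two models that look alike}
\label{sec:example}

\subsection{Intuitive idea}

Let $\mu=\MP_y$, $k=1$, and let $\delta$ be small. Compare the following choices:
\[
\begin{array}{llll}
\hbox{model 0:}& s=1,&\eta_1=y(1+\delta),& c_1^2\eta_1=(1+(1+y)\delta)/8,\\
\hbox{model 1:}& s=1+\delta/4,\quad&\eta_1=y(1-\delta),\quad& c_1^2\eta_1=(1-(1+y)\delta)/8.
\end{array}
\]
By \eqref{eq:moments} and Lemma~\ref{lem:mp}, the numbers $\int Q_n\,d\nu_{s,w}$ agree for $n=0,1$ and differ by $O(\delta^3)$ for each $n\ge2$. Their observable counterparts fluctuate by about $d^{-1/2}$. This suggests that the models cannot be distinguished when $\delta^3\ll d^{-1/2}$, although their values of $\beta$ differ by order $\delta$. The argument is incomplete, since the covariance matrix contains much more than a few spectral moments, for instance the weight of every single eigenvalue. Theorem~\ref{thm:tv} shows that this additional information does not help.

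\subsection{The construction}\label{subsec:construction}

Fix $y\in(0,1)$, $0<\delta\le1/4$, and integers $K,N$ with $1\le K\le\lceil\log d\rceil$ and $|N-d/y|\le\log d$. Put
\[
\epsilon:=\frac{\delta}{4K}\,,\qquad\theta_j:=\delta\cos\frac{(j-1)\pi}{2K-1}\quad(j=1,\dots,2K)\,.
\]

\begin{Lemma}[finite difference weights]\label{lem:weights}
There are $\lambda_1,\dots,\lambda_{2K}$, of which $K$ are positive and $K$ negative, such that $\epsilon\sum_j|\lambda_j|\le3/4$ and the sums $m_n:=\sum_j\lambda_j\theta_j^n$ satisfy
\[
m_0=1+y,\qquad m_1=1,\qquad m_n=0\ \hbox{ for }2\le n<2K,\qquad\epsilon|m_{2K}|\le\delta^{2K+1}.
\]
\end{Lemma}
{\bf Proof:} The polynomial $\Omega(x):=\prod_j(x-\theta_j)$ is even, and $\Omega(0)\ne0$. Differentiating the Lagrange interpolation formula gives
\[
p'(0)=\sum_j\alpha_jp(\theta_j)\,,\qquad\alpha_j:=-\frac{\Omega(0)}{\theta_j^2\,\Omega'(\theta_j)}\,,
\]
for $\deg p<2K$. The identity also holds for $p=\Omega$, hence for $\deg p\le2K$. The $\alpha_j$ alternate in sign. The Chebyshev polynomial $p(x)=\cos((2K-1)\arccos(x/\delta))$ has values $(-1)^{j-1}$ at the nodes, so $\sum_j|\alpha_j|=|p'(0)|=(2K-1)/\delta$. Set $\lambda_j:=\alpha_j(1+(1+y)\theta_j)$. The last factor lies in $[1/2,3/2]$, and $m_n=\sum_j\alpha_j\theta_j^n+(1+y)\sum_j\alpha_j\theta_j^{n+1}$. All claims follow. $\Box$

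\vspace{0.2cm}
Let $\bg_1,\dots,\bg_N,\bh_0,\dots,\bh_{2K}$ be independent standard Gaussian vectors in $\R^d$. For $t\in[0,1]$ we define model $t$ as follows.

\vspace{0.2cm}\noindent
{\bf Covariance of the predictors:} Independently of $t$, let
\[
W:=\frac1N\sum_{i=1}^N\bg_i\bg_i^T,\qquad\bb_j:=\sqrt{\frac{1+\theta_j}N}\,\bh_j\,,\qquad S:=W+\sum_{j=1}^{2K}\bb_j\bb_j^T.
\]

\noindent
{\bf Causal coefficients:} Let $s_t:=1+\epsilon t$ and $\ba:=\sqrt{s_t/d}\;\bh_0$.

\vspace{0.2cm}\noindent
{\bf Confounding coefficients:} Let $\gamma_j(t):=\sqrt{\epsilon(1-t)\lambda_j}$ if $\lambda_j>0$, and $\gamma_j(t):=\sqrt{\epsilon t|\lambda_j|}$ if $\lambda_j<0$. Define $c_j$ by $c_j\bb_j=\gamma_j(t)\bh_j/\sqrt d$.

\vspace{0.2cm}
For $t\in\{0,1\}$ exactly $K$ of the $c_j$ are nonzero. The other hidden variables do not enter \eqref{eq:y}, and we count them as part of $\bE$. Models $0$ and $1$ thus have $K$ confounders each, with $\se=W+\sum_{j:c_j=0}\bb_j\bb_j^T$.

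\begin{Theorem}[closeness in total variation]\label{thm:tv}
There are $C$ and $d_0$, depending only on $y$, such that for $d\ge d_0$ and all $\delta,K,N$ as above, the laws of $(S,\bv)$ in models $0$ and $1$ have total variation distance at most
\[
C\delta+(C\delta)^{2K+1}\sqrt d\,.
\]
\end{Theorem}

\section{Description of the estimator}
\label{sec:method}

Like the method of \cite{JS17}, Algorithm~\ref{alg} fits the family of limiting measures to the observed one. It measures the fit through the moments in \eqref{eq:moments}. For $\mu=\MP_y$ we take the center $x_0=y$. The degree is $L=2k+1$ if $k$ is below a small multiple of $\log d$, and a small multiple of $\log d$ otherwise. For general $\mu$ we take $x_0=0$ and a constant degree specified in Subsection~\ref{subsec:general}.

\begin{algorithm}[h]
\caption{Estimating $\beta$ from exact covariances}\label{alg}
\begin{algorithmic}[1]
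\STATE {\bfseries Input:} $S$, $\bv$, a center $x_0$ and a degree $L$.
\STATE Compute $T_n:=\langle\bv,Q_n(S)\bv\rangle$ for $0\le n\le L$, where $Q_n:=((\eta-x_0)^n)^\sharp$.
\STATE Choose $(\hat s,\hat w)$ minimizing $\max_{n\le L}|T_n-\int Q_n\,d\nu_{s,w}|$ over $s\ge0$ and nonnegative measures $w$ consisting of at most $k$ atoms in $[0,\Lambda]$.
\STATE {\bfseries Output:} the point $\hat\beta$ of $[0,1]$ closest to $1-\hat s/\|S^{-1}\bv\|^2$.
\end{algorithmic}
\end{algorithm}

A minimizer exists because the term $n=0$ confines $s$ and the weights to a compact set. We select one measurably for the input $\bv/\|\bv\|$ and multiply it by $\|\bv\|^2$. Then $\hat\beta$, like $\beta$, is unchanged when $Y$ is multiplied by a positive constant.

\section{Proofs of the main statements}
\label{sec:proofs}

Throughout, $d$ is large and $C$ denotes constants that may change from line to line. They depend only on $y$ and $\Lambda$ unless stated otherwise. We write $\|M\|$ for the operator norm, $\|M\|_F$ for the Frobenius norm, and $\|M\|_{L^2}:=(\Exp\|M\|_F^2)^{1/2}$. We use three known facts about a $d\times N$ standard Gaussian matrix $G$.

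\begin{itemize}
\item[(G1)] $\Pr\{\|G\|>\sqrt d+\sqrt N+x\}\le e^{-x^2/2}$ for $x>0$ \cite{DS}.
\item[(G2)] For $N\ge d\ge2$, the smallest singular value of $G$ is below $x$ with probability at most $(e\sqrt N x/(N-d+1))^{N-d+1}$ \cite[Proposition~A.3]{HMT}.
\item[(G3)] If $d/N\to y\in(0,1)$, then for large $d$, with probability at least $1-1/d$, every eigenvalue of $GG^T/N$ is within $d^{-0.6}$ of the corresponding quantile of $\MP_{d/N}$ \cite[Theorem~3.3]{PY}.
\end{itemize}
In the construction of Subsection~\ref{subsec:construction}, (G1) and (G2) give $\Exp\|S\|^4\le C$ and $\Exp\|S^{-1}\|^4\le\Exp\|W^{-1}\|^4\le C$.

\subsection{Proof of Theorem~\ref{thm:tv}}

We differentiate along the path from $t=0$ to $t=1$. The changes in the causal and in the confounding coefficients will both be expressed through the same matrices, in which they cancel. Put $A_i:=\bg_i\bg_i^T-I$, $U_0:=I$, and
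\[
U_n:=\frac1{N(N-1)\cdots(N-n+1)}\sum_{i_1,\dots,i_n\ {\rm distinct}}A_{i_1}\cdots A_{i_n}\,.
\]
These matrices are symmetric. Such averages over distinct indices are used in \cite{KV} to estimate spectral moments. We need a bound that grows only exponentially in $n$.

\begin{Lemma}[size of the averages]\label{lem:U}
For $n\le\min\{d,N/2\}$ we have $\|U_n\|_{L^2}\le C^n\sqrt d$.
\end{Lemma}
{\bf Proof:} The $A_i$ are independent and centered, so only pairs of tuples with the same index set contribute:
\[
\Exp\|U_n\|_F^2=\frac1{N\cdots(N-n+1)}\sum_{\pi}\Exp\,\tr(A_1\cdots A_nA_{\pi(n)}\cdots A_{\pi(1)})\,,
\]
where $\pi$ runs over permutations of $\{1,\dots,n\}$. Each $A_i$ occurs twice, so only the covariances of its entries matter. These equal the covariances of the entries of $H:=(G+G^T)/\sqrt2$, where $G$ is $d\times d$ standard Gaussian. The summands are therefore distinct terms in the Wick expansion of $\Exp\,\tr H^{2n}$. All terms of that expansion are nonnegative. By (G1), the sum is thus at most $d\,\Exp\|H\|^{2n}\le d(Cd)^n$. The denominator is at least $(N/2)^n$. $\Box$

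\begin{Lemma}[expansion of the causal part]\label{lem:square}
$\|S^2-(1+y)(U_0+U_1)-(U_1+U_2)\|_{L^2}\le C\sqrt K$.
\end{Lemma}
{\bf Proof:} The matrix $S-W$ has rank at most $2K$, and $\|S-W\|,\|W\|\le\|S\|$. Hence $\|S^2-W^2\|_F\le2\sqrt{2K}\|S\|^2$, and it suffices to treat $W^2$. From $W=I+U_1$ and $A_i^2=(\|\bg_i\|^2-2)\bg_i\bg_i^T+I$ we get
\[
W^2-(1+y)(U_0+U_1)-(U_1+U_2)=U_1^2-U_2-yW=\frac{I-U_2}N+\frac1{N^2}\sum_i\zeta_i\,\bg_i\bg_i^T,
\]
with $\zeta_i:=\|\bg_i\|^2-2-yN$. The first term has bounded $L^2$ norm by Lemma~\ref{lem:U}. The second has Frobenius norm at most $N^{-1}\|W\|(\sum_i\zeta_i^2)^{1/2}$. Since $\Exp\zeta_i^4\le Cd^2$, its $L^2$ norm is bounded by the Cauchy--Schwarz inequality. $\Box$

\begin{Lemma}[expansion of the confounding part]\label{lem:ibp}
Let $\phi$ be a smooth, compactly supported function of a symmetric matrix and a vector, and let $\nabla$ be the gradient in the vector. Evaluate $\phi$ and $\nabla\phi$ at $(S,\sum_{i=1}^{2K}\gamma_i\bh_i)$. Then, for $1\le j\le2K$ and $1\le L\le N$,
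\[
\Exp[\bh_j\phi]=\gamma_j\sum_{n<L}\theta_j^n\,\Exp[(U_n+U_{n+1})\nabla\phi]+\theta_j^L\,\Exp[U_L\bh_j\phi]\,.
\]
\end{Lemma}
{\bf Proof:} By Fourier inversion it suffices to take $\phi(S,V)=\exp(i\,\tr(\Theta S)+i\langle\xi,V\rangle)$ with $\Theta$ real symmetric and $\xi\in\R^d$. Then $\nabla\phi=i\xi\phi$, and $\phi$ is a product with one factor for each Gaussian vector. Put
\[
\Gamma:=2i\Theta/N,\qquad\Delta:=(I-\Gamma)^{-1}-I,\qquad R_j:=(I-(1+\theta_j)\Gamma)^{-1}.
\]
Gaussian integration gives $\Exp[A_1\phi]=\Delta\,\Exp\phi$ and $\Exp[\bh_j\phi]=i\gamma_jR_j\xi\,\Exp\phi$. Since the indices in $U_n$ are distinct, independence yields
\[
\Exp[U_n\phi]=\Delta^n\,\Exp\phi\,,\qquad\Exp[U_n\bh_j\phi]=i\gamma_j\Delta^nR_j\xi\;\Exp\phi\,.
\]
Now $(I-\Gamma)R_j=I+\theta_j\Gamma R_j$, that is, $R_j=I+\Delta+\theta_j\Delta R_j$. Iterating, we find
\[
R_j=\sum_{n<L}\theta_j^n(\Delta^n+\Delta^{n+1})+\theta_j^L\Delta^LR_j\,.
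\]
Applying both sides to $i\gamma_j\xi\,\Exp\phi$ proves the claim. $\Box$

\vspace{0.2cm}
We turn to the theorem. In model $t$,
\[
V_t:=\sqrt d\,\bv=\sqrt{s_t}\,S\bh_0+\sum_{j=1}^{2K}\gamma_j(t)\bh_j\,.
\]
Let $f$ be smooth and compactly supported with $|f|\le1$. The function $t\mapsto\Exp f(S,V_t)$ is continuous on $[0,1]$. On $(0,1)$, Gaussian integration by parts in $\bh_0$ gives
\[
\frac d{dt}\Exp f=\frac\epsilon2\,\Exp\,\tr(S^2\nabla^2f)+\sum_j\gamma_j'\,\Exp\langle\bh_j,\nabla f\rangle\,.
\]
Condition on $\bh_0$ and apply Lemma~\ref{lem:ibp}, with $L=2K+1$, to $\phi(S,V)=(\partial_lf)(S,V+\sqrt{s_t}S\bh_0)$. Take the $l$th component and sum over $l$. Since $\gamma_j\gamma_j'=-\epsilon\lambda_j/2$, we obtain
\begin{equation}\label{eq:derivative}
\frac d{dt}\Exp f=\frac12\,\Exp\,\tr(M\nabla^2f)+\Exp\langle\bm_t,\nabla f\rangle\,,
\end{equation}
where
\[
M:=\epsilon\Big(S^2-\sum_{n=0}^{2K}m_n(U_n+U_{n+1})\Big),\qquad\bm_t:=\sum_j\gamma_j'(t)\,\theta_j^{2K+1}U_{2K+1}\bh_j\,.
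\]
Lemmas~\ref{lem:weights}, \ref{lem:U} and \ref{lem:square} imply
\begin{equation}\label{eq:M}
\|M\|_{L^2}\le C\epsilon\sqrt K+(C\delta)^{2K+1}\sqrt d\,.
\end{equation}
The vector $\bh_j$ is independent of $U_{2K+1}$, so $\|U_{2K+1}\bh_j\|_{L^2}=\|U_{2K+1}\|_{L^2}$. Each $\gamma_j$ is monotone, so $\sum_j\int_0^1|\gamma_j'|\,dt=\sum_j\sqrt{\epsilon|\lambda_j|}\le\sqrt{2K}$. Therefore
\begin{equation}\label{eq:m}
\int_0^1\|\bm_t\|_{L^2}\,dt\le(C\delta)^{2K+1}\sqrt d\,.
\end{equation}

It remains to remove the derivatives from $f$. The objects $S$, $M$ and $\bm_t$ do not depend on $\bh_0$. With $\tilde M:=S^{-1}MS^{-1}$, integration by parts in $\bh_0$ turns \eqref{eq:derivative} into
\[
\frac d{dt}\Exp f=\Exp\left[f\cdot\left(\frac{\langle\bh_0,\tilde M\bh_0\rangle-\tr\tilde M}{2s_t}+\frac{\langle\bh_0,S^{-1}\bm_t\rangle}{\sqrt{s_t}}\right)\right].
\]
Given all vectors other than $\bh_0$, the two numerators have second moments $2\|\tilde M\|_F^2$ and $\|S^{-1}\bm_t\|^2$. Using $s_t\ge1$ and $\Exp\|S^{-1}\|^4\le C$, we conclude that
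\[
\Big|\frac d{dt}\Exp f\Big|\le\Exp\big[\|S^{-1}\|^2\|M\|_F+\|S^{-1}\|\,\|\bm_t\|\big]\le C\big(\|M\|_{L^2}+\|\bm_t\|_{L^2}\big).
\]
Integrate over $t$, insert \eqref{eq:M} and \eqref{eq:m}, and take the supremum over $f$. $\Box$

\subsection{Proof of the lower bound in Theorem~\ref{thm:main}}\label{subsec:lower}

We first relate $\beta$ to $\|\ba\|^2$. The definition of $\beta$ gives
\begin{equation}\label{eq:betas}
\big|(1-\beta)\|\hat\ba\|^2-\|\ba\|^2\big|=\|\ba\|^2\,\frac{2|\langle\ba,\bu\rangle|}{\|\ba\|^2+\|\bu\|^2}\le\|\ba\|^2\,|\cos\angle(\ba,\bu)|\,,
\end{equation}
where the cosine is read as $0$ if one vector vanishes. The direction of $\ba$ is uniform and independent of $\bu$, so the squared cosine has mean at most $1/d$.

Take $N=\lceil d/y\rceil$, $K$ as in the theorem, and $\delta:=\delta_0d^{-1/(4K+2)}$. Choose the constant $\delta_0\le1/4$ so small that the bound in Theorem~\ref{thm:tv} is at most $0.1$. Then $\epsilon=\delta_0\rho(d,k)/4$. Since $\rho(d,k)\ge d^{-1/6}/\lceil\log d\rceil$, we have $\epsilon\sqrt d\to\infty$ uniformly in $k$. If $K<k$, add hidden variables with $\eta_j=c_j=0$.

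\vspace{0.2cm}\noindent
{\bf The variance of $Y$:} A direct computation gives
\[
{\rm Var}(Y)=\langle\bv,S^{-1}\bv\rangle+r+\sigma_F^2\,,\qquad r:=\langle\bc,(I-B^TS^{-1}B)\bc\rangle\,.
\]
Here $0\le r\le\|\bc\|^2\le\frac{4N}{3d}\sum_j\gamma_j^2\le2/y$. In both models, draw $\sigma_F^2$ independently and uniformly from $[0,100/y]$. Omitting $r$ then changes the law of $(S,\bv,{\rm Var}(Y))$ by at most $0.02$ in total variation. Hence the laws of this triple in the two models are at distance at most $0.14$.

\vspace{0.2cm}\noindent
{\bf Admissibility:} In either model, condition on $\se$, $\sigma_F$, and the lengths of $\ba$ and of the $K$ confounder loadings. The directions of these vectors remain independent and uniform, as Definition~\ref{def:model} requires. The parameters are admissible with probability $1-o(1)$, for the following reasons. The Marchenko--Pastur density is bounded, and its distribution function is locally Lipschitz in the ratio. By (G3), the eigenvalue distribution function of $W$ is thus within $O(d^{-0.6})$ of that of $\MP_y$. Passing from $W$ to $\se$ changes it by at most $K/d$ and does not decrease the smallest eigenvalue. Finally, (G1) bounds $\|S\|$, and hence $\|\se\|$ and all $\eta_j$, by $5+o(1)$.

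\vspace{0.2cm}\noindent
{\bf Reduction to a test:} We use Le Cam's two-point argument. Given an estimator $\hat\beta$, decide for model $1$ if $(1-\hat\beta)\|\hat\ba\|^2>1+\epsilon/2$. In one of the models, say model $t$, this decision is wrong with probability at least $(1-0.14)/2=0.43$.

We have $\|\hat\ba\|\le\|\ba\|+\|W^{-1}\|\,\|B\bc\|$, and $B\bc$ is centered Gaussian with covariance at most $I/d$. So $\|\hat\ba\|^2\le C$ with probability $1-o(1)$. By \eqref{eq:betas} and ${\rm Var}\|\ba\|^2=O(1/d)$, we also have $|(1-\beta)\|\hat\ba\|^2-s_t|\le\epsilon/4$ with probability $1-o(1)$. On these events a wrong decision forces $|\hat\beta-\beta|\ge\epsilon/(4C)$. Thus, with probability at least $0.4$, the parameters are admissible and this inequality holds. For some admissible parameter value it then holds with conditional probability at least $0.4$. This proves $\cR_{\MP_y}(d,k)\ge\epsilon/(10C)$. $\Box$

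\subsection{Proof of the upper bound in Theorem~\ref{thm:main}}\label{subsec:upper}

By scale invariance we may assume $s+w(\R)=1$. Up to and including Lemma~\ref{lem:first}, the measure $\mu$ is arbitrary.

\begin{Lemma}[concentration of spectral moments]\label{lem:conc}
Let $k\le\sqrt d$. There is an event $\cG$ of probability at least $1-C/d$, on which $\|S\|\le17\Lambda$, such that every polynomial $Q$ satisfies
\[
\Exp\Big[1_\cG\,\Big|\langle\bv,Q(S)\bv\rangle-\int Q\,d\nu_{s,w}\Big|\Big]\le C\sqrt{k/d}\,\max_{|z|=40\Lambda}|Q(z)|\,.
\]
\end{Lemma}
{\bf Proof:} Let $D$ be the $d\times k$ matrix of the unit directions of the loadings. Put $H:={\rm diag}(\eta_1,\dots,\eta_k)$ and $\bx:=H^{1/2}\bc$. Then $S=\se+DHD^T$, $B\bc=D\bx$ and $\|\bx\|\le1$. Let $\cG:=\{\|D\|\le4\}$. To bound its probability, write the columns of $D$ as normalized Gaussian vectors. Up to an exponentially small probability, all these vectors have length at least $\sqrt d/2$, and by (G1) their matrix has norm at most $2\sqrt d$.

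By Cauchy's formula it suffices to prove the bound $C\sqrt{k/d}$ with $(z-x)^{-1}$ in place of $Q(x)$, uniformly for $|z|=40\Lambda$. We have
\[
\bv^T(z-S)^{-1}\bv=\ba^TS^2(z-S)^{-1}\ba+2\,\ba^TS(z-S)^{-1}D\bx+\bx^TD^T(z-S)^{-1}D\bx\,.
\]
Given $D$, on $\cG$, the first two terms have variance at most $C/d$, and the second has mean zero. The first has mean $\frac sd\tr(S^2(z-S)^{-1})$. This is within $Cd^{-1/2}$ of $s\int x^2(z-x)^{-1}d\mu$, because the eigenvalue distribution function of $S$ is within $d^{-1/2}+k/d$ of that of $\mu$.

For the third term put $\Psi:=D^T(z-\se)^{-1}D$ and $\Xi:=\Psi-F_\mu(z)I$. On $\cG$ we have $\|\Psi H\|\le1/2$, and the resolvent identity gives $D^T(z-S)^{-1}D=(I-\Psi H)^{-1}\Psi$. Hence
\[
\bx^TD^T(z-S)^{-1}D\bx-\int\frac{F_\mu(z)}{1-\eta F_\mu(z)}\,dw(\eta)=\bx^T(I-\Psi H)^{-1}\,\Xi\,\bx',
\]
where $\bx':=(I-F_\mu(z)H)^{-1}\bx$ is deterministic with $\|\bx'\|\le2$. Every entry satisfies $\Exp|\Xi_{ij}|^2\le C/d$; on the diagonal this uses the condition on the spectrum of $\se$. Two different entries of a row of $\Xi$ are orthogonal in $L^2$, since reversing a suitable column of $D$ changes the sign of exactly one of them. Thus $\Exp\|\Xi\bx'\|^2\le Ck/d$. $\Box$

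\vspace{0.2cm}
We draw two consequences for Algorithm~\ref{alg}. Since $\nu_{s,w}(\R)\ge\Lambda^{-2}$, the lemma with $Q=1$ shows that $\|\hat\ba\|\ge\|\bv\|/\|S\|\ge1/C$ outside an event of probability $C\sqrt{k/d}$. With \eqref{eq:betas} this gives
\begin{equation}\label{eq:reduce}
\Exp|\hat\beta-\beta|\le C\,\Exp\big[1_\cG\min\{1,|\hat s-s|\}\big]+C\sqrt{k/d}\,.
\end{equation}
Next, let $e_L:=\max_{n\le L}|T_n-\int Q_n\,d\nu_{s,w}|$ and $\omega:=\hat w-w$. The true parameters take part in the minimization, so \eqref{eq:moments} yields
\begin{equation}\label{eq:fit}
\Big|\int p\,d\omega+(\hat s-s)\,\psi(p)\Big|\le2e_L\sum_n|p_n|\qquad\hbox{for }\ p(\eta)=\sum_{n\le L}p_n(\eta-x_0)^n.
\end{equation}
Taking $p=1$ and using $0<\psi(1)\le\Lambda^2$, we see that $\omega$ has total variation at most $\Lambda^2+3$ whenever $e_L\le1$. If $e_L>1$, we will simply use $\min\{1,|\hat s-s|\}\le e_L$.

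For Marchenko--Pastur noise, \eqref{eq:fit} controls the moments of $\omega$ about $y$ from order two on, whereas we need the first.

\begin{Lemma}[first moment from higher moments]\label{lem:first}
Let $A\ge1$. Let $\omega$ be a signed measure of total variation at most $A$, consisting of at most $2k$ atoms in $[-A,A]$. If $|\int x^nd\omega|\le b$ for $2\le n\le2k+1$, then for every $h\in(0,1]$,
\[
\Big|\int x\,d\omega\Big|\le\frac{Ah}k+C^k\,b\,h^{-2k},
\]
where $C$ depends only on $A$.
\end{Lemma}
{\bf Proof:} Let $x_1,\dots,x_{2k}\in[-A,A]$ include all atoms. Put $\Omega(z):=\prod_i(z-x_i)$ and $J(z):=\int x^2(z-x)^{-1}d\omega(x)$. Then
\[
\Omega(z)J(z)=\int x^2\,\frac{\Omega(z)-\Omega(x)}{z-x}\,d\omega(x)\,.
\]
The integrand is a linear combination of $x^2,\dots,x^{2k+1}$, with coefficients at most $C^k$ for $|z|\le A+2$. So $|J|\le C^kb/|\Omega|$ in this disc.

Consider the boundary of the rectangle with corners $\pm(A+1)\pm ih$. On the vertical sides $|\Omega|\ge1$. On the horizontal sides we use $1/|\Omega(z)|\le\frac1{2k}\sum_i|z-x_i|^{-2k}$ and $\int_\R(x^2+h^2)^{-k}dx\le\pi h^{1-2k}$. It follows that $\oint|J|\,|dz|\le C^kb\,h^{1-2k}$.

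Let $\chi(t):=\int\sin(tx)\,d\omega(x)$. Then $|\chi|\le A$, $\chi(0)=0$ and $\chi'(0)=\int x\,d\omega$. For $0\le t\le k/h$ we have $|\sin(tz)|\le e^k$ on the rectangle, and therefore
\[
|\chi''(t)|=\Big|\frac1{2\pi i}\oint\sin(tz)J(z)\,dz\Big|\le C^kb\,h^{1-2k}.
\]
Taylor's formula at $t=k/h$ gives $|\chi'(0)|\le Ah/k+\frac k{2h}C^kb\,h^{1-2k}$. $\Box$

\vspace{0.2cm}
Now let $\mu=\MP_y$ and $x_0=y$. The recursion in Lemma~\ref{lem:mp} gives $|Q_n(z)|\le C^n$ for $|z|=40\Lambda$, so $\Exp[1_\cG e_L]\le C^L\sqrt{k/d}$. The last term of \eqref{eq:reduce} is at most $Cd^{-1/4}\le C\rho(d,k)$.

\vspace{0.2cm}\noindent
{\bf Few confounders:} Take $L=2k+1$. By Lemma~\ref{lem:mp} and \eqref{eq:fit}, we have $|\int(\eta-y)^nd\omega|\le2e_L$ for $2\le n\le L$, and $y|\hat s-s|\le2e_L+|\int(\eta-y)\,d\omega|$. Lemma~\ref{lem:first} then gives, for all $h\in(0,1]$ and a constant $C_1\ge1$,
\[
\Exp\big[1_\cG\min\{1,|\hat s-s|\}\big]\le Ch/k+C_1^k\,d^{-1/2}h^{-2k}.
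\]
Choose $h:=2C_1d^{-1/(4k+2)}$, which makes the second term at most $h/k$. We have $h\le1$ whenever $k\le\kappa\log d$, where $\kappa:=1/(6\log(2C_1))<1$. In this range $K=k$, and the error is at most $C\rho(d,k)$.

\vspace{0.2cm}\noindent
{\bf Many confounders:} If $k>\kappa\log d$, then $\kappa\log d\le K\le\lceil\log d\rceil$, so $\rho(d,k)\ge1/(C\log d)$. For odd $L$, the function
\[
p(\eta):=\frac\Lambda L\sin\Big(L\arcsin\frac{\eta-y}\Lambda\Big)
\]
is a polynomial of degree $L$. It satisfies $p(y)=0$, $p'(y)=1$, $\sum_n|p_n|\le C^L$, and $|p|\le\Lambda/L$ on $[0,\Lambda]$. Since $\psi(p)=y$, inequality \eqref{eq:fit} gives
\[
\Exp\big[1_\cG\min\{1,|\hat s-s|\}\big]\le C/L+C_2^L\,d^{-1/4}
\]
for a constant $C_2\ge2$. For the largest odd $L$ with $C_2^L\le d^{1/8}$, this is at most $C/\log d$. $\Box$

\subsection{Proof of Theorem~\ref{thm:general}}\label{subsec:general}

Constants may now depend on $\mu$ and $k$. For every fixed $L$, Lemma~\ref{lem:conc} gives $\Exp[1_\cG e_L]=O(d^{-1/2})$. Let $\cD$ be the set of signed measures on $[0,\Lambda]$ consisting of at most $k$ positive and at most $k$ negative atoms. It contains $\omega$ and is closed under multiplication by real numbers.

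Suppose first that, for some $L$, the vector $(\psi(\eta^n))_{n\le L}$ has positive distance from the set of moment vectors of elements of $\cD$. Use this $L$. If $\hat s\ne s$, then $-\omega/(\hat s-s)\in\cD$, and \eqref{eq:fit} gives $|\hat s-s|\le Ce_L$. By \eqref{eq:reduce}, the error is $O(d^{-1/2})$.

Otherwise there are $\omega_m\in\cD$ with $\int p\,d\omega_m\to\psi(p)$ for every polynomial $p$. Let $\Omega_m$ be a monic polynomial of degree $2k$, with all roots in $[0,\Lambda]$, that vanishes on the atoms of $\omega_m$. Along a subsequence, $\Omega_m$ converges to a monic polynomial $\Omega$ with all roots in $[0,\Lambda]$. Then $\psi(p\,\Omega)=\lim\int p\,\Omega_m\,d\omega_m=0$ for all $p$. By Hermite interpolation,
\[
\psi(p)=\sum_i\sum_{l=0}^{l_i}\alpha_{il}\,p^{(l)}(x_i)\,,\qquad\alpha_{il_i}\ne0\,,
\]
with at most $2k$ distinct points $x_i\in[0,\Lambda]$. This proves the second statement of the theorem.

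Assume that all $l_i$ vanish, so that $\psi$ is a signed measure. Consider the quadratic form $p\mapsto\psi(p^2)$ on polynomials of degree below $2k$. Its numbers of positive and negative eigenvalues equal the numbers of positive and negative atoms of $\psi$. It is the limit of the forms $p\mapsto\int p^2d\omega_m$, which have at most $k$ eigenvalues of each sign. Hence $\psi=w_1-w_2$ for nonnegative measures $w_1,w_2$ with at most $k$ atoms each. By \eqref{eq:moments}, the compactly supported measures $\nu_{1,w_1}$ and $\nu_{2,w_2}$ then have the same moments and are equal. This is impossible for $k$-identifying $\mu$.

So we may assume $l_1\ge1$. Put
\[
q(\eta):=(\eta-x_1)^{l_1-1}\prod_{i\ne1}(\eta-x_i)^{l_i+1},\qquad L:=\deg q+2k+1\,.
\]
The number $\psi(q(\eta)(\eta-x_1)^n)$ is nonzero for $n=1$ and zero for $n\ge2$. By \eqref{eq:fit}, the measure $q\,\omega$ therefore has moments about $x_1$ of size $O(e_L)$ for the orders $2,\dots,2k+1$. Its first moment about $x_1$ is a fixed nonzero multiple of $\hat s-s$, up to $O(e_L)$. For $e_L\le1$, Lemma~\ref{lem:first} gives $|\hat s-s|\le C(h+e_Lh^{-2k})$. Choosing $h=d^{-1/(4k+2)}$ and applying \eqref{eq:reduce} completes the proof. $\Box$

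\section{Discussion}

Generic orientation can identify the strength of confounding in the limit and still say little about it in any realistic dimension. For Marchenko--Pastur noise, the worst-case error decays like $d^{-1/6}$ with one confounder and like $1/\log d$ with logarithmically many. More observations cannot reduce it. The assumption of a scalar confounder in \cite{JS17} thus matters even for an optimal method.

The difficult cases have a simple meaning. If $\bE$ mixes $N\approx d/y$ sources as in $W$, each source has a loading of squared length about $y$. The confounders in our construction have $\eta_j$ close to $y$, so they act on $\bX$ about as strongly as any other source. The slow rate is a worst-case statement and does not hold at every parameter value. For $k=1$ and fixed parameters with $c_1^2\eta_1>0$ and $\eta_1\ne y$, Lemmas~\ref{lem:mp} and \ref{lem:conc} show that $(T_1-T_2^2/T_3)/y$ estimates $s$ with error $O(d^{-1/2})$ in probability.

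Three limitations should be noted. Our lower bound concerns the size of $\beta$ and not the detection of confounding, since both models in the construction are confounded. We assume $y<1$, so the square mixing matrices in the simulations of \cite{JS17}, whose spectrum reaches zero, are not covered. Finally, we have not determined how many observations suffice to attain the rates when the covariances must be estimated.

\section{Appendix}

\subsection{Proof of Corollary~\ref{cor:wishart}}

By (G3), the Wishart matrix satisfies the conditions on $\se$ in Definition~\ref{def:model} with probability at least $1-1/d$. The upper bounds thus follow from Theorem~\ref{thm:main}. For $k\ge2\lceil\log d\rceil$, keep all $2K$ hidden variables of the construction in $\bZ$. Then $\se=W$, and Subsection~\ref{subsec:lower} gives the lower bound.

For fixed $k$ we use a standard second-moment calculation for weak spikes; see \cite{OMH} for the asymptotic theory of that testing problem. Let $p\ge d$ and $|\theta|\le1/4$. Let $G$ be a $d\times p$ standard Gaussian matrix, and let $G'$ be obtained by multiplying one of its columns by $\sqrt{1+\theta}$. We claim that the laws of $GG^T$ and $G'G'^T$ are within $|\theta|$ in total variation.

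The law of $G'G'^T$ is unchanged if we instead draw a uniform unit vector $\xi\in\R^p$ and give $G'$ independent Gaussian rows with covariance $I+\theta\xi\xi^T$. Let $\xi'$ be an independent copy of $\xi$, and write $(x)_n:=x(x+1)\cdots(x+n-1)$. The likelihood ratio of this mixture with respect to the law of $G$ has second moment
\[
\Exp\big(1-\theta^2\langle\xi,\xi'\rangle^2\big)^{-d/2}=\sum_{n\ge0}\frac{(d/2)_n\,(1/2)_n}{(p/2)_n\;n!}\,\theta^{2n}\le(1-\theta^2)^{-1/2}\le1+\theta^2,
\]
which proves the claim.

Now run Subsection~\ref{subsec:lower} with $N-k$ in place of $N$. In either model, $\se$ is independent of $\ba$, $\sigma_F$ and the $k$ confounder loadings. Replace the $k$ numbers $\theta_j$ that enter $\se$ by zero, one at a time. By the claim, this changes each model by at most $k\delta=o(1)$ in total variation. Afterwards $\se$ has the law of $GG^T/(N-k)$ with $G$ of size $d\times N$. Multiplying $\bX$ by $\sqrt{(N-k)/N}$ gives the required normalization and leaves $\beta$ unchanged. $\Box$

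\end{document}
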